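# The Exact Price of Hierarchy in Nested-Lattice Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical quantizer of Kaplan and Ordentlich rounds a vector to a lattice and describes the result by $M$ base-$q$ digits, so that inner products can be read from a small lookup table. We ask what this digit structure must cost when the dimension, the lattice and the digit sets are all chosen optimally. Let $\rho=q^{-2}+q^{-4}+\dots+q^{-2M}$. For every $q\ge2$, the region encoded without overload has normalized second moment at least $(1+\rho)/(2\pi e)$, and this value is approached in high dimension. For every $q\ge4$, an i.i.d. Gaussian source can be encoded at a single scale with vanishing overload probability up to a signal-to-noise ratio (source variance over lattice second moment) of exactly $(1-\rho)q^{2M}$, whereas the Shannon limit is $q^{2M}$. The first result follows from a new inequality: a lattice vector that is uniform modulo $q$ obeys the Gaussian maximum-entropy bound with no discretization term. The second follows from an entropy power inequality for undithered rounding errors.

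## I. Introduction

Nested-lattice codes are a natural tool for quantizing the factors of a matrix product [2], [3]. When the codebook is small, the inner product of two quantized blocks can be fetched from a lookup table (LUT). A Voronoi code [4] of dimension $d$ and nesting ratio $q^M$ needs a table with $q^{2dM}$ entries. Kaplan and Ordentlich [1] reduce this to $q^{2d}$ by rounding successively to $L,qL,q^2L,\dots$ and storing the $M$ differences between consecutive roundings.

Repeated rounding deforms the region that is encoded without overload. It is shown in [1] that the resulting codebook lies between the Voronoi codes of ratios $(1\pm r)q^M$, where $r=q^{-1}+\dots+q^{-(M-1)}$. This bounds the loss from above. It does not say whether any loss is necessary. For $L=\mathbb Z$ and odd $q$ there is no deformation at all, because the small cells tile the large one exactly. One might therefore hope for lattices whose cells are nearly spherical and also nearly tile their own dilates, or for digit sets that repair the deformation.

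We show that neither exists, and we determine the best possible performance. The answer is what one would get if the rounding errors were independent Gaussian vectors. Their powers would then add, and the factors $1\pm r$ would become $\sqrt{1\pm\rho}$, where

$$\rho=\rho_{q,M}=\sum_{m=1}^{M}q^{-2m}.$$

- For $q\ge2$, the infimum of the normalized second moment of the no-overload region is $(1+\rho)/(2\pi e)$ (Theorem 2).
- For $q\ge4$, the supremum of the Gaussian signal-to-noise ratios (SNRs) at which the overload probability can vanish is $(1-\rho)q^{2M}$ (Theorem 4).

Both extrema are taken over all dimensions, lattices and digit sets. Both are approached by the scheme of [1] with suitable high-dimensional lattices. For $q=4$ and many layers, the second result gives a loss of $0.050$ bit per entry, where the inclusion in [1] guarantees at most $0.585$ bit.

The main work lies in the converses, since the rounding errors are deterministic functions of the source and the lattice is arbitrary. The second converse concerns the bottom-up encoder of [1] at a single scale, with distortion measured by the second moment of $L$. It does not cover other encoders for the same codebook, or the adaptive rescaling also used in [1]. We leave it open for $q\in\{2,3\}$.

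**Related Work:** The Gaussian source is successively refinable [5], so layering as such costs nothing. Layered lattice codes with top-down encoders appear in [6], [7]. We know of no earlier quantitative lower bound on the loss of the bottom-up scheme.

The energy of a Voronoi constellation is usually estimated by treating it as a continuous body [8], [9]. Theorem 1 shows that the resulting sphere bound is rigorous for $L/qL$, even for $q=2$. The standard entropy bound for integer vectors [10] carries an additive $1/12$ in the covariance, which is exactly large enough to hide the effect studied here. Our proof removes it by a rotation argument, in the spirit of the doubling method of Geng and Nair [11]. Its basic step resembles Tao's discrete entropy power inequality (EPI) [12], but it is exact and dimension-free under a hypothesis on residues.

For the Gaussian converse we adapt Rioul's transport proof of the EPI [13], the MMSE proof of Verdú and Guo [14], and Gross's hypercontractivity argument [15]. Other EPIs for dependent summands appear in [16], [17]. What we need here is an error that is *linear* in the lattice's excess over the sphere bound. The achievability proof uses the Gaussian domination technique of Erez and Zamir [18].

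## II. Hierarchical Quantizers and Their Cells

Logarithms are natural unless marked otherwise. For a lattice $L\subset\mathbb R^d$, let $V$ be its covolume, $Q_L$ its nearest-neighbor quantizer with translation-invariant tie-breaking, $\mathcal V$ its Voronoi cell, and $r_{\rm cov}$ its covering radius.

For a bounded set $\mathcal S$, finite or of positive volume, let $\sigma^2(\mathcal S)$ be $1/d$ times the trace of the covariance of a uniform point of $\mathcal S$. We write $\sigma^2(L)$ for $\sigma^2(\mathcal V)$. The maximum-entropy property of the Gaussian gives the sphere bound

$$\sigma^2(L)\ \ge\ \nu(L):=\frac{V^{2/d}}{2\pi e}.$$

We use two facts about lattices drawn from the Haar–Siegel measure.

- With probability tending to one as $d\to\infty$, the covering density is $O(d^3)$ [19, Cor. 1.4]. In particular,
$$r_{\rm cov}^2=(1+o(1))\,d\,\nu(L).\tag{1}$$
- For $d\ge2$ and integrable $\varphi\ge0$, the mean of $\sum_{\lambda\in L\setminus\{0\}}\varphi(\lambda)$ is $V^{-1}\int\varphi$ [20].

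### A. The quantizer

A *digit set* is a subset of $L$ containing exactly one point of each coset of $qL$. Fix digit sets $\mathcal D_0,\dots,\mathcal D_{M-1}$. Given $x\in\mathbb R^d$, the encoder computes

$$W_0=Q_L(x),\qquad W_{m+1}=W_m-q^ma_m,$$

where $a_m\in\mathcal D_m$ is the unique digit for which $W_{m+1}\in q^{m+1}L$. The decoder outputs $\sum_{m<M}q^ma_m=W_0-W_M$. *Overload* is the event $W_M\ne0$.

The scheme of [1] takes every $\mathcal D_m$ to be the Voronoi code $\mathcal A_q=L\cap q\mathcal V$. In that case $W_{m+1}=Q_{q^{m+1}L}(W_m)$.

The error $x-W_m$ lies in

$$\mathcal P_m=\mathcal V+\mathcal D_0+q\mathcal D_1+\dots+q^{m-1}\mathcal D_{m-1}.$$

Each point of $\mathcal P_m$ has a unique such representation, and $\mathcal P_m$ is a fundamental cell of $q^mL$. There is no overload exactly when $x\in\mathcal P_M$.

### B. A sphere bound for digit sets

**Theorem 1.** *Let $q\ge2$ be an integer. Let $D$ be a random vector in $L$ with finite second moment, whose residue modulo $qL$ is uniform. Then*

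$$H(D)+\log V\le\tfrac12\log\det\big(2\pi e\operatorname{Cov}D\big).$$

*In particular, every digit set satisfies $\sigma^2(\mathcal D)\ge q^2\nu(L)$.*

**Proof.** A linear change of variables reduces the claim to $L=\mathbb Z^d$. Write $\Sigma=\operatorname{Cov}D$. Define integer matrices by

$$B_1=(1),\qquad B_{n+1}=\begin{pmatrix}I&B_n\\-B_n^\top&I\end{pmatrix}.$$

By induction, $B_nB_n^\top=B_n^\top B_n=nI$. Let $B=B_q$, of size $\ell\times\ell$. Its diagonal entries equal $1$.

Take independent copies $D_1,\dots,D_\ell$ of $D$, and put $D_i'=\sum_jB_{ij}D_j$. Each $D_i'$ has covariance $q\Sigma$, and it is uniform modulo $q$ because $B_{ii}=1$. Since $B$ is invertible, $\mathbf D'=(D_1',\dots,D_\ell')$ has entropy $\ell H(D)$.

The residues of the $D_i'$ are strongly dependent. We have $q\mathbb Z^\ell=BB^\top\mathbb Z^\ell\subset B\mathbb Z^\ell$, with index $q^{\ell/2}$. Hence $\mathbf D'\bmod q$ takes at most $q^{\ell d/2}$ values, and

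$$\begin{aligned}\ell H(D)&=H(\mathbf D'\bmod q)+H(\mathbf D'\mid\mathbf D'\bmod q)\\&\le\tfrac{\ell d}2\log q+\sum_{i=1}^{\ell}\big(H(D_i')-d\log q\big).\end{aligned}$$

Thus some $D_i'$ has entropy at least $H(D)+\frac d2\log q$.

This vector again satisfies the hypothesis. After $n$ repetitions we obtain an integer vector with covariance $q^n\Sigma$ and entropy at least $H(D)+\frac{nd}2\log q$. Add to it an independent uniform point of the unit cube, and apply the Gaussian maximum-entropy bound. This gives

$$H(D)\le\tfrac12\log\det\Big(2\pi e\big(\Sigma+\tfrac{1}{12}q^{-n}I\big)\Big).$$

Now let $n\to\infty$. For the last assertion, use $H(D)=d\log q$ and $(\det\Sigma)^{1/d}\le\frac1d\operatorname{tr}\Sigma$. ∎

The hypothesis cannot be dropped, as a constant $D$ shows.

**Theorem 2.** *For all $d,M\ge1$, all $q\ge2$, and all lattices and digit sets,*

$$\frac{\sigma^2(\mathcal P_M)}{\operatorname{vol}(\mathcal P_M)^{2/d}}\ge\frac{1+\rho_{q,M}}{2\pi e}.$$

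*If $\mathcal D_m=\mathcal A_q$ for all $m$, the left side converges to the right side along every sequence of lattices satisfying (1).*

**Proof.** A uniform point of $\mathcal P_M$ is a sum of independent uniform points of $\mathcal V,\mathcal D_0,\dots,q^{M-1}\mathcal D_{M-1}$. By Theorem 1,

$$\sigma^2(\mathcal P_M)=\sigma^2(L)+\sum_{m<M}q^{2m}\sigma^2(\mathcal D_m)\ge(1+q^2+\dots+q^{2M})\,\nu(L).$$

Also, $\operatorname{vol}(\mathcal P_M)^{2/d}=2\pi e\,q^{2M}\nu(L)$. For tightness, use $\sigma^2(L)\le r_{\rm cov}^2/d$ and $\sigma^2(\mathcal A_q)\le q^2r_{\rm cov}^2/d$. ∎

**Discarding layers:** A decoder that drops the $m$ least significant layers outputs $W_m$. For a source uniform on $\mathcal P_M$, its error is uniform on $\mathcal P_m$. By Theorem 2, its gain over a cubic quantizer with the same cell volume is at most $\pi e/\big(6(1+\rho_{q,m})\big)$. As $m$ grows, this tends to $0.28$ dB for $q=2$, to $1.02$ dB for $q=3$, and to $1.25$ dB for $q=4$. An unrestricted lattice quantizer can approach $1.53$ dB.

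## III. The Overload Threshold for a Gaussian Source

Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$, and let $g(t)=\frac d2\log(2\pi et)$ be its entropy.

We use Lieb's form of the EPI [21], averaged over side information $\omega$. Suppose that $U,U'$ are independent given $\omega$, with $h(U|\omega)\ge g(a)-\delta$ and $h(U'|\omega)\ge g(a')-\delta'$. Then

$$h(U+U'\mid\omega)\ge g(a+a')-\frac{a\delta+a'\delta'}{a+a'}.\tag{2}$$

### A. Three lemmas

In this subsection $\Lambda$ is a lattice of covolume $V$ with $\nu(\Lambda)=1$, so that $\log V=g(1)$. Put $\varepsilon=\sigma^2(\Lambda)-1$ and

$$f_t(x)=V\sum_{\lambda\in\Lambda}\gamma_t(x+\lambda),\qquad K(t)=\int f_t\log f_t .$$

Integrals of periodic functions are taken against the uniform probability measure on $\mathbb R^d/\Lambda$. The even function $f_t$ is the density of a Gaussian vector modulo $\Lambda$.

**Lemma 1.** *For $t>1$ and $u>4$,*

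$$K(t)\le\frac{d\varepsilon}{2(t-1)},\qquad\max_x\log f_u(x)\le\frac{2d\varepsilon}{u-4}.$$

**Proof.** Let $U$ be uniform on the Voronoi cell. Its relative entropy with respect to $\gamma_1$ is $d\varepsilon/2$. Talagrand's inequality $W_2^2(P,\gamma_1)\le2\,\mathrm{KL}(P\|\gamma_1)$ [22] therefore provides a coupling with $G\sim\gamma_1$ such that $\mathbb E\|G-U\|^2\le d\varepsilon$.

Add independent $\gamma_{t-1}$ noise to both vectors. By convexity, the relative entropy between the resulting laws is at most $\mathbb E\|G-U\|^2/(2(t-1))$. Modulo $\Lambda$, these laws become $f_t$ and the uniform law. Data processing gives the first bound.

For $p>1$, let

$$F(p,t)=\frac1{p-1}\log\int f_t^p,\qquad\pi=\frac{f_t^p}{\int f_t^p},\qquad J=\int\pi\,\|\nabla\log f_t\|^2.$$

The Gaussian logarithmic Sobolev inequality [15], applied to periodic functions, states that $\mathrm{KL}(\pi\|f_t)\le\frac t2\int\pi\|\nabla\log(\pi/f_t)\|^2$. Its left side is $(p-1)^2\partial_pF$, and its right side is $(p-1)^2tJ/2$. Thus $\partial_pF\le tJ/2$. The heat equation and integration by parts give $\partial_tF=-pJ/2$.

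It follows that $p\mapsto F(p,pt)$ is nonincreasing. Its limit as $p\downarrow1$ is $K(t)$. By Cauchy–Schwarz,

$$f_{4t}(x)=(f_{2t}*f_{2t})(x)\le\int f_{2t}^2=e^{F(2,2t)}\le e^{K(t)}.$$

Take $t=u/4$. ∎

The next lemma says that, under enough Gaussian noise, a digit contributes entropy power almost $q^2$.

**Lemma 2.** *Let $D$ take finitely many values in $\Lambda$, with $H(D|\omega)\ge d\log q-\Delta$. Let $Z\sim\gamma_s$ be independent of $(D,\omega)$, and suppose that $u=q^2s/(q^2+s)>4$. Then*

$$h(D+Z\mid\omega)\ge g(q^2+s)-\frac{q^2}{q^2+s}\Big(\Delta+\frac{2d\varepsilon}{u-4}\Big).$$

**Proof.** Write $\eta=2d\varepsilon/(u-4)$. For $0\le z\le1/s$, let $u_z=1/(q^{-2}+z)\ge u$ and

$$\phi(z)=H(D\mid\sqrt zD+G,\omega)-\tfrac d2\log u_z,$$

where $G\sim\gamma_1$ is independent of $(D,\omega)$. Let $m(z)$ be the minimum mean squared error in estimating $D$ from $(\sqrt zD+G,\omega)$. The I-MMSE identity (see [14]) gives $\phi'(z)=\frac12\big(du_z-m(z)\big)$.

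Compare the posterior law of $D$ with the probability mass function $V\gamma_{u_z}(\lambda-c)/f_{u_z}(c)$, where $c$ is the posterior mean. Gibbs' inequality and Lemma 1 give

$$\phi(z)\le\frac{m(z)-du_z}{2u_z}+\eta=-\frac{\phi'(z)}{u_z}+\eta.$$

Equivalently, $(\phi/u_z)'\le\eta$. Integrating,

$$\phi(1/s)\le\frac{s\,\phi(0)+q^2\eta}{q^2+s}.$$

Finally,

$$h(D+Z|\omega)=g(s)+I(D;D+Z|\omega)=g(q^2+s)+\phi(0)-\phi(1/s),$$

and $\phi(0)\ge-\Delta$. ∎

The third lemma extends Rioul's argument [13] to summands whose sum is forced to lie in a lattice.

**Lemma 3.** *Let $S_0,\dots,S_n$ have finite second moments, and let each be the sum of a nondegenerate Gaussian vector and an independent vector. Suppose that $Y=\sum_jS_j\in\Lambda$. Suppose also that $(Y,S_1,\dots,S_n)$ has density*

$$V\prod_{j=0}^nr_j(s_j),\qquad s_0=y-s_1-\dots-s_n,$$

*with respect to counting measure times Lebesgue measure, for some probability densities $r_j$.*

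*Then there are vectors $G_j\sim\gamma_1$, each a function of $S_j$, such that for all positive weights $\alpha_j$ summing to one,*

$$H(Y)+\log V\ge\sum_j\alpha_j\big(h(S_j)-\tfrac d2\log\alpha_j\big)+\sum_{i<j}\sqrt{\alpha_i\alpha_j}\;\mathbb E\langle G_i,G_j\rangle.$$

*If $S_j\sim\gamma_w$, then $G_j=S_j/\sqrt w$.*

**Proof.** The marginal density $p_j$ of $S_j$ is smooth and positive. Let $\Phi_j$ be the Knothe map carrying $\gamma_1$ to $p_j$ [13, Lemma 1]. It is a triangular diffeomorphism. Its $i$th coordinate is an increasing bijection in the $i$th variable, with derivative $\phi_{j,i}>0$. Put $G_j=\Phi_j^{-1}(S_j)$. Then

$$p_j(S_j)\det\Phi_j'(G_j)=\gamma_1(G_j).\tag{3}$$

Rotate $(G_0,\dots,G_n)$ orthogonally into $G^{\parallel}=\sum_j\sqrt{\alpha_j}\,G_j$ and a complementary vector $G^\perp\in\mathbb R^{nd}$. With $G^\perp$ fixed, $\sum_j\Phi_j(G_j)$ is a triangular diffeomorphism as a function of $G^\parallel$. Its Jacobian is

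$$J=\prod_{i=1}^d\sum_j\sqrt{\alpha_j}\,\phi_{j,i}.$$

Change variables for each fixed $y$, and use (3). The density of $(Y,G^\perp)$ is

$$V\,\gamma_1(G^\parallel)\,\gamma_1(G^\perp)\,J^{-1}\prod_j\frac{r_j(S_j)}{p_j(S_j)},$$

where $\gamma_1(G^\perp)$ denotes the standard Gaussian density on $\mathbb R^{nd}$. The relative entropy of this law with respect to $P_Y\otimes\gamma_1$ is nonnegative. Hence

$$H(Y)+\log V\ge-\mathbb E\log\gamma_1(G^\parallel)+\mathbb E\log J+\sum_j\mathrm{KL}(p_j\|r_j).$$

The last sum is nonnegative. The first term equals $g(1)+\sum_{i<j}\sqrt{\alpha_i\alpha_j}\,\mathbb E\langle G_i,G_j\rangle$. Concavity of the logarithm gives

$$\log J\ge\sum_j\alpha_j\big(\log\det\Phi_j'(G_j)-\tfrac d2\log\alpha_j\big).$$

By (3), $\mathbb E\log\det\Phi_j'(G_j)=h(S_j)-g(1)$. Combining these proves the lemma. ∎

### B. The entropy of the top layer

Put $k=M-1$. In the absence of overload, $W_k$ takes at most $q^d$ values, so a lower bound on its entropy limits the source variance. The following bound holds in every dimension.

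**Theorem 3.** *Let $q\ge4$. Scale $L$ so that $\Lambda=q^kL$ has $\nu(\Lambda)=1$, and put*

$$\varepsilon=\sigma^2(\Lambda)-1,\qquad\tau=\sum_{j=0}^kq^{-2j}.$$

*If the input is $X\sim\mathcal N(\mu,vI_d)$ with $v\ge14$, then for all digit sets,*

$$e^{2H(W_k)/d}\ge v+\tau-12\varepsilon.$$

**Proof.** Write $Y=W_k$ and $\beta_j=q^{-2j}$. Decompose

$$X-\mu=Y+E_0+\dots+E_k,$$

where $E_j=q^{k-1-j}a_{k-1-j}$ for $j<k$, and $E_k=X-\mu-W_0$.

For $j<k$, the vector $E_j$ ranges over $q^d$ points of $q^{-j-1}\Lambda$. The vector $E_k$ ranges over a set whose volume has logarithm $g(\beta_k)$. Let $\Pi$ be the product of the uniform laws on these ranges. Under $\Pi$, the sum $\sum_jE_j$ is uniform on a fundamental cell of $\Lambda$.

Split the source into independent centered Gaussian vectors,

$$X-\mu=X_0+\dots+X_k+X'+Z_1+Z_2,$$

with per-coordinate variances $\beta_0,\dots,\beta_k,4,t,t$. Here $t=(v-\tau-4)/2>4$, since $\tau<16/15$. Define

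$$S_j=X_j-E_j,\qquad S_*=X'+Z_1+Z_2\sim\gamma_w,\qquad w=4+2t.$$

Then $Y=S_*+\sum_jS_j$.

Given $X_0,\dots,X_k$, the tuple $(Y,E_0,\dots,E_k)$ has density

$$V\gamma_w\Big(y-\sum_j(X_j-e_j)\Big)$$

with respect to counting measure times $\Pi$. The joint law of $Y$ and the $S_j$ therefore has the form required in Lemma 3. The factors are $\gamma_w$ and the densities that $X_j-E_j$ would have if $E_j$ were uniform and independent of $X_j$. Step 2 below verifies that each $S_j$ contains an independent Gaussian summand.

*Step 1: decoupling.* Call $X_0,\dots,X_k,X',-E_0,\dots,-E_k$ the *pieces*. Their *reference law* makes them independent, with the Gaussian and uniform marginals just described.

Partition the pieces into two groups $A$ and $B$, with sums $\Sigma_A,\Sigma_B$ and reference laws $\Pi_A,\Pi_B$. Put

$$\omega=(\Sigma_A+Z_1)\bmod\Lambda.$$

Integrating out $Z_2$ shows that $(A,B,Z_1)$ has density $f_t(\Sigma_A+\Sigma_B+Z_1)$ with respect to $\Pi_A\otimes\Pi_B\otimes\gamma_t$. Consequently, $(A,B,\omega)$ has density

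$$f_t(\omega-\Sigma_A)\,f_t(\omega+\Sigma_B)$$

with respect to $\Pi_A\otimes\Pi_B\otimes\mathrm{Unif}$. In particular, $A$ and $B$ are independent given $\omega$.

Modulo $\Lambda$, the two arguments of $f_t$ equal $Z_1$ and $-Z_2$. The expected logarithm of this density is therefore $2K(t)$. Let $\Delta_A=\mathbb E\,\mathrm{KL}(P_{A|\omega}\|\Pi_A)$, and define $\Delta_B$ likewise. The chain rule and Lemma 1 give

$$\Delta_A+\Delta_B\le2K(t)\le\frac{d\varepsilon}{t-1}\le\frac{d\varepsilon}3.\tag{4}$$

Now let $G_A,G_B$ be standard Gaussian vectors that are functions of $A$ and $B$, respectively. A law with mean $c$ has relative entropy at least $\|c\|^2/2$ with respect to $\gamma_1$. Thus

$$\tfrac12\mathbb E\big\|\mathbb E[G_A|\omega]\big\|^2\le I(G_A;\omega)\le\Delta_A,$$

and similarly for $B$. By conditional independence,

$$|\mathbb E\langle G_A,G_B\rangle|=\big|\mathbb E\big\langle\mathbb E[G_A|\omega],\mathbb E[G_B|\omega]\big\rangle\big|\le\Delta_A+\Delta_B\le\frac{d\varepsilon}{t-1}.\tag{5}$$

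*Step 2: the marginal entropies.* Fix $j$, and take $A=\{X_j,X'\}$. Put

$$\Xi=X_j+X',\qquad\theta=\frac{\beta_j}{\beta_j+4}\le\frac15,\qquad Z=X_j-\theta\Xi.$$

The Gaussian vector $Z$ has variance $(1-\theta)\beta_j$. It is independent of $\Xi$ and of the remaining summands of $X$, and hence of $(\Xi,E_j,\omega)$. We have $S_j=\theta\Xi+Z-E_j$, and these three terms are independent given $\omega$.

Since $I(\Xi;\omega)\le\Delta_A$,

$$h(\theta\Xi\mid\omega)\ge g(\theta\beta_j)-\Delta_A.\tag{6}$$

Similarly, the conditional entropy of $E_j$ given $\omega$ falls short of its reference value by at most $\Delta_B$.

For $j<k$, apply Lemma 2 to $D=-q^{j+1}E_j$ with $s=q^2(1-\theta)$. Here

$$u=q^2\frac{1-\theta}{2-\theta}\ge\frac{64}9,\qquad\text{so}\qquad\frac{2}{u-4}<\frac23.$$

After rescaling, we obtain

$$h(Z-E_j\mid\omega)\ge g\big((2-\theta)\beta_j\big)-\frac{\Delta_B+\frac23d\varepsilon}{2-\theta}.\tag{7}$$

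For $j=k$, inequality (7) follows directly from (2). Combining (6) and (7) by (2), and then using (4), gives

$$h(S_j)\ge h(S_j|\omega)\ge g(2\beta_j)-\tfrac12\big(\theta\Delta_A+\Delta_B+\tfrac23d\varepsilon\big)\ge g(2\beta_j)-\tfrac12d\varepsilon.\tag{8}$$

*Step 3: the correlations.* Let $G_j$ be the vectors supplied by Lemma 3. For $i\ne j$, apply (5) with $A=\{X_i,-E_i\}$ to get

$$|\mathbb E\langle G_i,G_j\rangle|\le d\varepsilon/3.\tag{9}$$

The centered vector $X'-\frac4wS_*$ is independent of $(S_*,X_0,\dots,X_k)$, which determines $G_j$. Applying (5) with $A=\{X'\}$ and $G_A=X'/2$ therefore yields

$$|\mathbb E\langle S_*,G_j\rangle|=\frac w4\,|\mathbb E\langle X',G_j\rangle|\le\frac{t+2}{t-1}\,d\varepsilon\le2d\varepsilon.\tag{10}$$

*Step 4: conclusion.* Let $N=w+2\tau=v+\tau$. Use Lemma 3 with weights $\alpha_*=w/N$ and $\alpha_j=2\beta_j/N$. By (8)–(10),

$$H(Y)\ge\frac d2\log N-\frac{d\varepsilon}N\Big(\tau+2\sqrt2\sum_{j\ge0}q^{-j}+\frac23\sum_{0\le i<j}q^{-i-j}\Big).$$

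For $q\ge4$, the parenthesis is at most $\frac{16}{15}+\frac{8\sqrt2}3+\frac{32}{135}<6$. Hence

$$e^{2H(Y)/d}\ge Ne^{-12\varepsilon/N}\ge N-12\varepsilon.\qquad∎$$

### C. The threshold and numerical values

Fix $q$ and $M$. Call an SNR $\mathsf S$ *attainable* if there is a sequence of hierarchical quantizers and sources $X\sim\mathcal N(\mu,vI_d)$ for which $v/\sigma^2(L)\to\mathsf S$ and the overload probability tends to zero. The dimension, lattice, digit sets and mean may all vary along the sequence. Because the mean is arbitrary, the converse below also covers a dither subtracted from the input.

**Theorem 4.** *For $q\ge4$ and $M\ge1$, the supremum of the attainable SNRs is*

$$(1-\rho_{q,M})\,q^{2M}=q^{2M}-q^{2M-2}-\dots-q^2-1.$$

*It is approached with $\mu=0$ and $\mathcal D_m=\mathcal A_q$ for all $m$.*

**Proof.** *Converse.* Normalize as in Theorem 3. The claimed supremum is then $q^{2k}(q^2-\tau)$. Suppose that a larger SNR is attainable.

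Write $v=s(1+\varepsilon)$, so that $s=q^{-2k}v/\sigma^2(L)$. Along the sequence, $s$ converges to a limit greater than $q^2-\tau$, which exceeds $14$. Theorem 3 therefore eventually gives

$$e^{2H(W_k)/d}\ge s+\tau+(s-12)\varepsilon\ge s+\tau.$$

The right side converges to a limit greater than $q^2$. We obtain a contradiction by showing that $H(W_k)/d\le\log q+o(1)$.

Let $p\le1/2$ be the overload probability. Since

$$\tfrac12\le\operatorname{vol}(\mathcal P_M)(2\pi v)^{-d/2}=(eq^2/v)^{d/2},$$

we have $v\le4eq^2$.

Let $U$ be uniform on $\mathcal V$ and independent of $X$. Averaging the inequality $\operatorname{dist}(x,L)\le\operatorname{dist}(x+U,L)+\|U\|$ gives $r_{\rm cov}\le2\sqrt d\,\sigma(L)\le2\sqrt{dv}$. Since $\|W_0+U-\mu\|\le\|X-\mu\|+2r_{\rm cov}$,

$$\mathbb E\big[\|W_0+U-\mu\|^2\ \big|\ \text{overload}\big]\le25\,dv/p.$$

The maximum-entropy bound now gives $H(W_0\mid\text{overload})\le\frac d2\log(C/p)$, with $C=100eq^{2M}$.

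The vector $W_k$ is a function of $W_0$, and it takes at most $q^d$ values without overload. With $h_b$ denoting binary entropy,

$$\frac{H(W_k)}d\le\log q+h_b(p)+\frac p2\log\frac Cp.$$

This tends to $\log q$, as required.

*Achievability.* Now normalize $\nu(L)=1$, and define $f_t$ using $L$. Let

$$v_m=v+1+q^2+\dots+q^{2m}.$$

Fix $v$ such that $b=v_k/q^{2k}$ lies in $(6,q^2)$. As $b\uparrow q^2$, the variance $v$ tends to the claimed supremum.

By the two facts recalled in Section II and Markov's inequality, for large $d$ there are lattices satisfying (1) and

$$\sum_{\lambda\in L\setminus\{0\}}e^{-\|\lambda\|^2/2t}\le d\,(t/e)^{d/2}\qquad\text{for }t\in\{e,\ 2b/q^2\}.\tag{11}$$

For these lattices $\sigma^2(L)\to1$.

Write $\lesssim$ for inequality up to a factor $e^{o(d)}$, uniformly in the argument. By (1), $\mathbf 1_{\mathcal V}\lesssim V\gamma_1$. Poisson summation and (11) give $f_t(x)\le f_e(0)\lesssim1$ for all $t\ge e$.

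We claim that for $0\le m\le k$ and $y\in q^mL$,

$$\Pr(W_m=y)\lesssim q^{md}V\gamma_{v_m}(y).\tag{12}$$

For $m=0$, this follows by integrating $\mathbf 1_{\mathcal V}(x-y)$ against $\gamma_v(x)$. For $m\ge1$, we have $W_{m-1}-W_m\in q^m\mathcal V$. By induction,

$$\Pr(W_m=y)\lesssim q^{md}V\cdot q^{(m-1)d}V\sum_{x\in q^{m-1}L}\gamma_{v_{m-1}}(x)\,\gamma_{q^{2m}}(x-y).$$

Completing the square turns the right side into $q^{md}V\gamma_{v_m}(y)$ times a value of $f_t$, with $t=q^2v_{m-1}/v_m$. Since $v\ge q^{2k}$, we have $t\ge q^2/2\ge e$. This proves (12).

Thus $\tilde Y=q^{-k}W_k$ satisfies $\Pr(\tilde Y=y)\lesssim V\gamma_b(y)$. Choose $\kappa>1$ with $e^{\kappa-1}b<q^2$. Comparing $\gamma_b$ with $\gamma_{\kappa b}$ gives

$$\Pr(\|\tilde Y\|^2>\kappa bd)\lesssim(\kappa e^{1-\kappa})^{d/2}f_{\kappa b}(0),$$

which is exponentially small.

If overload occurs and $\|\tilde Y\|^2\le\kappa bd$, then $\|\tilde Y-q\lambda\|^2\le\kappa bd$ for some nonzero $\lambda\in L$. Up to a factor $e^{o(d)}$, the probability of this event is at most

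$$\begin{aligned}\sum_{\lambda\ne0}\sum_{y\in L}V\gamma_b(y)\,e^{(\kappa bd-\|y-q\lambda\|^2)/2b}&=\Big(\frac{e^\kappa}2\Big)^{d/2}\sum_{\lambda\ne0}e^{-q^2\|\lambda\|^2/4b}f_{b/2}(q\lambda/2)\\&\lesssim\Big(\frac{e^{\kappa-1}b}{q^2}\Big)^{d/2}.\end{aligned}$$

The last step uses $b/2\ge e$ and (11). This bound is also exponentially small. ∎

**Numerical values:** A single Voronoi code of ratio $q^M$ is a hierarchical quantizer with one layer. Theorem 4 therefore gives its best SNR as $q^{2M}-1$. The table compares the two optima, with the loss expressed as half the binary logarithm of their ratio. The last column is the guarantee $-\log_2(1-r)$ of [1], which applies to each lattice separately.

| $q$ | $M$ | Voronoi code | Hierarchical | Exact loss (bits per entry) | Bound of [1] (bits per entry) |
|---|---|---|---|---|---|
| 4 | 2 | 255 | 239 | 0.047 | 0.415 |
| 4 | 3 | 4095 | 3823 | 0.050 | 0.541 |
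| 8 | 2 | 4095 | 4031 | 0.011 | 0.193 |

For fixed $q\ge4$, the loss increases with $M$ and converges to

$$\frac12\log_2\frac{q^2-1}{q^2-2}\quad\text{bits per entry}.$$
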